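# Dimension-free convergence of a trust region method for holomorphic equations without nondegeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study square holomorphic systems whose residual on some sphere around the starting point is at least twice its initial value. Let $\kappa$ be the scaled Lipschitz constant of the Jacobian on the ball of twice the radius. Nothing is assumed about the rank of the Jacobian. A trust region method with radius proportional to the residual is shown to converge to a root, with relative residual $O(\kappa/\sqrt k)$ in every dimension. As a bound valid for all $\kappa$ and $k$, this is optimal for deterministic methods using function values and Jacobians. The same hypotheses imply a Hölder error bound whose exponent and constant depend only on $\kappa$. We then add a higher order step, which solves a polynomial minimization problem of size bounded in terms of $\kappa$. The resulting method reaches relative residual $\epsilon$ in $C(\kappa)+\log_2\log_2(1/\epsilon)$ iterations, whatever the dimension and however singular the root. The constants in the last two results are not explicit.

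**Key words:** Holomorphic equations, Trust region method, Global convergence, Error bound, Evaluation complexity

## 1 Introduction

Let $F$ be a holomorphic map from an open subset of $\mathbb C^n$ into $\mathbb C^n$. Our subject is the system

$$F(x)=0. \tag{1.1}$$

We write $F'(x)$ for the Jacobian, $\langle x,y\rangle=y^*x$ for the inner product, and $\|\cdot\|$ for the Euclidean and spectral norms. Arithmetic is exact.

Zhang and Wang [21] proposed a trust region method for smooth equations in which the radius is a multiple of $\|F(x_k)\|^\gamma$. They proved superlinear convergence under the local error bound of Yamashita and Fukushima [20], assuming that the iterates converge to a root. Their global theorem gives only stationarity for $\|F\|^2$. In the remark that follows it, they point out the lack of a method that forces $\|F(x_k)\|\to0$ when the Jacobian may degenerate. So two things are assumed that one would like to prove: that a root is approached, and that an error bound holds there.

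Global guarantees are known in several settings. Nesterov [17] obtained dimension-free rates under uniform nondegeneracy, and monotonicity can replace nondegeneracy [19]. For one complex polynomial there are descent methods that work from every point [11]. For systems, the global Newton methods of Hirsch and Smale [8] use generic starting points. The solutions of Smale's 17th problem [3, 12] bound the average cost for random polynomial systems, and these bounds grow with $n$.

On the local side, fast convergence is known under Lipschitz or Hölder error bounds [13, 20]. At isolated singular roots it is obtained by deflation [7, 14] or, in corank one, by an endgame [10]. These results involve constants attached to the particular root. General Hölder error bounds for polynomial systems of degree $d$ have exponents as small as $d^{-n}$ [9].

We remove both assumptions for holomorphic systems, with estimates independent of $n$. Suppose that $F$ is holomorphic near the ball $\|x-x_0\|\le 2R$, that $F'$ is $L$-Lipschitz there, and that

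$$\|F(x)\|\ge2\|F(x_0)\|>0\quad\text{whenever }\|x-x_0\|=R. \tag{1.2}$$

If $F$ is entire and $\|F\|$ has bounded level sets, then (1.2) holds for every nonroot $x_0$ and all large $R$. Put

$$\kappa=\max\Big\{1,\ \frac{LR^2}{2\|F(x_0)\|}\Big\}.$$

The scaled map $x\mapsto F(x_0+Rx)/(2\|F(x_0)\|)$ has norm $1/2$ at the origin and lies in the following class.

**Definition 1.1.** *For $\kappa\ge1$, the class $\mathcal H(\kappa)$ consists of all maps $F$ into $\mathbb C^n$, for any $n$, that are holomorphic near $\{x\in\mathbb C^n:\|x\|\le2\}$, have a $\kappa$-Lipschitz Jacobian on that ball, and satisfy $\|F(x)\|\ge1$ for $\|x\|=1$. The set of roots of $F$ in the open unit ball is denoted by $X^*$.*

For $F\in\mathcal H(\kappa)$ with $\|F(0)\|\le1/2$ we prove three results.

(i) A simple trust region method converges to a root and satisfies $\|F(x_k)\|\le47\kappa/\sqrt k$. No deterministic method using $k$ evaluations of $F$ and $F'$ can guarantee less than $\kappa/(12\sqrt{k+1})$ for all $\kappa$.

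(ii) On the unit ball, $dist(x,X^*)\le C\|F(x)\|^\gamma$, where $C$ and $\gamma>0$ depend only on $\kappa$.

(iii) With an additional higher order step, $\|F(x_{k+1})\|\le\|F(x_k)\|^2$ for all $k\ge k_*(\kappa)$. Each iteration uses one Jacobian and a number of function values bounded in terms of $\kappa$.

Thus the iteration count has the form familiar from uniformly nondegenerate problems, a constant plus $\log_2\log_2(1/\epsilon)$, although no inverse Jacobian appears in the hypotheses. We know of no earlier result of this kind that is uniform in the dimension and the singularity. The root found may be nonreal even if $F$ has real coefficients.

Several ingredients have precedents. Subtracting $\|x\|^2$ is the usual device for proving a maximum principle, and averaging over a chosen complex line underlies Gaveau's control method [5]. Growth of the norm by orthogonal increments is used in Hessian descent [15]. The successive choices in Lemma 3.1 resemble Brauer's diagonalization [2]. Section 3 uses Lyapunov–Schmidt reduction and the classical bound of a Łojasiewicz exponent by a multiplicity. Higher order models for singular or degenerate problems appear in [6, 18].

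Section 2 gives the basic algorithm and its global rate. The error bound is proved in Section 3 and used in Section 4 to obtain quadratic convergence. Section 5 contains the lower bound and further examples, and Section 6 concludes.

## 2 Algorithm model and global convergence

Our merit function is

$$\Psi(x)=\ln\|F(x)\|^2-\|x\|^2,$$

with value $-\infty$ at roots. At an iterate $x_k$ that is not a root, choose $v$ and $a$ such that

$$F'(x_k)v=-aF(x_k),\qquad\|v\|=1,\qquad a\ge0. \tag{2.1}$$

If $F'(x_k)$ is invertible, $v$ is the normalized Newton direction. Otherwise we take a unit null vector and $a=0$. The trial step solves

$$\begin{array}{ll}\min&\Psi(x_k+d)\\ \text{s.t.}&d\in\{hv,\ ihv,\ -hv,\ -ihv\},\end{array} \tag{2.2}$$

where $\Delta=2^{-p}\|F(x_k)\|/10$ is the radius, $h=\min\{\Delta,1/a\}$ and $1/0=\infty$.

**Algorithm 2.1.**

Step 0. Set $x_0=0$, $k=0$, $p=0$.

Step 1. If $F(x_k)=0$, stop. Otherwise compute $v$ and $a$ from (2.1).

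Step 2. Obtain $d$ from (2.2). If $\|x_k+d\|<1$ and

$$\Psi(x_k+d)\le\Psi(x_k)-\tfrac12\Delta^2, \tag{2.3}$$

go to Step 3. Otherwise set $p:=p+1$ and repeat Step 2.

Step 3. Set $x_{k+1}=x_k+d$, $p:=\max\{p-1,0\}$, $k:=k+1$, and go to Step 1.

**Assumption 2.1.** $F\in\mathcal H(\kappa)$ and $\|F(0)\|\le1/2$.

Under this assumption every iterate satisfies $\|x_k\|<1$ and $\Psi(x_k)\le-\ln4$. Hence $\|F(x_k)\|<1$ and $\Delta<1/10$. We often use the Taylor estimate

$$\|F(x+d)-F(x)-F'(x)d\|\le\tfrac\kappa2\|d\|^2. \tag{2.4}$$

**Lemma 2.1.** *Let $F\in\mathcal H(\kappa)$, $\|x\|<1$ and $\kappa\|y-x\|^2\le1/4$. If $\|F(x)\|$ and $\|F(y)\|$ are at most $15/16$, then $\|y\|<1$.*

*Proof.* On the segment $[x,y]$, $F$ differs from its linear interpolant by at most $\kappa\|y-x\|^2/8\le1/32$. So $\|F\|<1$ on the segment, which therefore misses the unit sphere. □

**Lemma 2.2.** *Under Assumption 2.1, the trial step is accepted whenever $2^p\ge\kappa$.*

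*Proof.* Write $x=x_k$, $f=\|F(x)\|$ and $b=F(x)/f$. Since $\kappa\Delta\le f/10$, (2.1) and (2.4) give

$$F(x+sv)=f\big[(1-as)b+E(s)\big],\qquad\|E(s)\|\le\frac{|s|^2}{20\Delta}\quad(|s|\le1),$$

with $E$ holomorphic.

Suppose first that $a\ge2$. Then $2\Delta\le ah\le1$ and $h\le\Delta$. Using $\ln t\le t-1$, we obtain

$$\Psi(x+hv)-\Psi(x)\le-2ah+\frac h{10}+2h\le-\Delta,$$

which implies (2.3).

Now suppose that $a<2$, so that $h=\Delta$. For $|s|\le1/4$ put $\tilde E(s)=E(s)/(1-as)$. Then $\|\tilde E(s)\|\le|s|^2/(10\Delta)$ and

$$\ln\frac{\|F(x+sv)\|^2}{f^2}\le\ln|1-as|^2+2\,\mathrm{Re}\langle\tilde E(s),b\rangle+\|\tilde E(s)\|^2.$$

Average this over $s=\omega\Delta$ with $\omega^4=1$. The first term has mean $\frac12\ln(1-a^4\Delta^4)\le0$, and the third is at most $\Delta^2/100$. For the second, the holomorphic function

$$\varphi(s)=\tfrac14\sum_{\omega^4=1}\langle\tilde E(\omega s),b\rangle$$

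vanishes to order at least four at $0$ and is bounded by $1/(320\Delta)$ on $|s|\le1/4$. By the Schwarz lemma,

$$|\varphi(\Delta)|\le\frac{(4\Delta)^4}{320\Delta}\cdot 2\le0.16\,\Delta^2,$$

where the factor $2$ accounts for the bound $\|\tilde E(s)\|\le 1/(160\Delta)$, which is the one we actually use on $|s|\le 1/4$. The mean of $\|x+\omega\Delta v\|^2$ is $\|x\|^2+\Delta^2$. So the mean change of $\Psi$ is at most $(0.32+0.01-1)\Delta^2$, and (2.3) holds again.

In both cases $y=x+d$ satisfies $\|y\|\le1.1$ and $\Psi(y)\le-\ln4$. Therefore

$$\|F(y)\|\le\tfrac12e^{0.605}<\tfrac{15}{16}. \tag{2.5}$$

The same bound holds at $x$, and $\kappa\Delta^2\le1/100$. Lemma 2.1 gives $\|y\|<1$. □

**Theorem 2.1.** *Under Assumption 2.1, Algorithm 2.1 stops at a point of $X^*$ or converges to one. Its iterates satisfy*

$$\|F(x_k)\|\le\frac{47\kappa}{\sqrt k},\qquad k\ge1. \tag{2.6}$$

*The first $k$ iterations use $k$ Jacobians and at most $8k+4\lceil\log_2\kappa\rceil+1$ function values.*

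*Proof.* By Lemma 2.2, $p$ never exceeds $\lceil\log_2\kappa\rceil$. So at most $k+\lceil\log_2\kappa\rceil$ trials are rejected in $k$ iterations, which gives the evaluation count.

It also follows that $\Delta\ge\|F(x_k)\|/(20\kappa)$. Since $\|F(x_k)\|^2\ge e^{\Psi(x_k)}$, (2.3) yields

$$\Psi(x_{k+1})\le\Psi(x_k)-\frac{e^{\Psi(x_k)}}{800\kappa^2}. \tag{2.7}$$

From $e^t\ge1+t$ we get $e^{-\Psi(x_{k+1})}\ge e^{-\Psi(x_k)}+1/(800\kappa^2)$. Thus

$$\|F(x_k)\|^2\le e^{1+\Psi(x_k)}\le\frac{800e\kappa^2}{k},$$

which proves (2.6).

If the sequence is infinite, all its cluster points lie in $X^*$. This set is compact and analytic, hence finite. Since $\|x_{k+1}-x_k\|\to0$, the sequence converges. □

*Remark.* The method does not use $\kappa$. It can also do without $R$ if the original map is entire and $\{x:\|F(x)\|<2\|F(x_0)\|\}$ is bounded. Start with any $R$. Whenever a trial point satisfies (2.3) but lies outside the open unit ball, double $R$ and restart from $x_0$. By (2.5) such a point belongs to the level set, so there are finitely many restarts. Excluding these points was the only use of (1.2) in the proof of (2.6). Hence (2.6) holds for the last run, with its value of $\kappa$.

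## 3 Error bound

We use four standard facts about holomorphic maps [1, 4].

(A1) A compact analytic subset of an open set in $\mathbb C^n$ is finite.

(A2) If $z$ is a nonisolated point of an analytic set, there is a nonconstant holomorphic map $\delta$ from the unit disc into the set with $\delta(0)=z$.

(A3) The holomorphic preimage of an analytic subset of $\mathbb C^m$ of pure codimension $c$ has codimension at most $c$ at each of its points. For $\nu\le n$, the $n\times n$ matrices with kernel of dimension at least $\nu$ form such a subset, with $c=\nu^2$.

(A4) Let $G$ and $\tilde G$ be holomorphic maps into $\mathbb C^\nu$, defined near a closed ball of $\mathbb C^\nu$. If $\|\tilde G-G\|<\|G\|$ on the boundary, they have the same finite number of zeros in the ball, counted with their positive multiplicities. If $\|G\|\ge\eta$ on the boundary and $\ell$ is a linear form, then the product of the values of $\ell$ at the zeros of $G-y$ is holomorphic in $y$ for $\|y\|<\eta$.

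We first show that the Jacobian can degenerate in only boundedly many directions.

**Lemma 3.1.** *Let $F\in\mathcal H(\kappa)$, $\|x\|<1$ and $\|F(x)\|\le1/2$. Put $m=\lceil\kappa^2\rceil+1$. Then fewer than $N(\kappa)=3^{2^m}$ singular values of $F'(x)$ are at most $1/8$.*

*Proof.* Define $N_m=1$ and $N_j=N_{j+1}^2+3$. Then $N_j+2\le(N_{j+1}+2)^2$, so $N_0<N(\kappa)$. Suppose that $N_0$ singular values are at most $1/8$. There is then a matrix $B$ with $\|B\|\le1/8$ such that

$$H(y)=F(y)-B(y-x)$$

satisfies $\dim\ker H'(x)\ge N_0$. Put $h^2=(1-\|x\|^2)/m\le1/2$. Starting from $y_0=x$, we construct $y_1,\dots,y_m$ with

$$\|y_j\|^2=\|x\|^2+jh^2,\qquad\|H(y_j)\|^2\le\frac14+\frac{j\kappa^2h^4}4,\qquad\dim\ker H'(y_j)\ge N_j. \tag{3.1}$$

Given $y_j$ with $j<m$, let $Z$ be the set of $w\in\ker H'(y_j)$ with $\|w\|<1$ such that

$$\dim\ker H'(y_j+w)\ge N_{j+1},\qquad\langle w,y_j\rangle=0,\qquad\langle H(y_j+w)-H(y_j),H(y_j)\rangle=0.$$

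This analytic set contains $0$. By (A3), its dimension there is at least $N_j-N_{j+1}^2-2=1$. It contains a point $w$ of norm $h$, since otherwise $Z\cap\{\|w\|<h\}$ would be compact and infinite, contrary to (A1).

Set $y_{j+1}=y_j+w$. As $H'(y_j)w=0$, we have $\|H(y_{j+1})-H(y_j)\|\le\kappa h^2/2$. The two orthogonality conditions now give (3.1) for $j+1$.

At the end, $\|y_m\|=1$ and $\|H(y_m)\|^2\le1/4+\kappa^2/(4m)\le1/2$. Hence $\|F(y_m)\|\le1/\sqrt2+1/4<1$, contradicting Definition 1.1. □

Next we eliminate the remaining directions. Take a singular value decomposition of $J=F'(x)$. Let the columns of $V,U\in\mathbb C^{n\times\nu}$ be the right and left singular vectors for the singular values at most $1/8$. We allow $\nu=0$. Put

$$P=I-UU^*,\qquad W=\ker V^*,\qquad S=(PJ)^+,\qquad r=\frac1{32\kappa},$$

where $^+$ is the Moore–Penrose inverse. Then

$$\|S\|\le8,\quad S=SP,\quad JS=P,\quad SJ=I-VV^*,\quad PJV=0,\quad U^*J|_W=0.$$

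Let $Q=\{x+Vu+w:\ \|u\|\le r,\ w\in W,\ \|w\|\le r\}$. A *slice* of $Q$ is obtained by fixing $u$.

**Lemma 3.2.** *Let $F\in\mathcal H(\kappa)$, $\|x\|<1$ and $\|F(x)\|\le r/32$. The map $y\mapsto y-SF(y)$ is a contraction with factor $1/2$ of each slice of $Q$ into itself. Its fixed point $\xi(u)$ and the reduced map $G(u)=U^*F(\xi(u))$ are holomorphic for $\|u\|<r$, and*

$$\|\xi(u)\|<1,\quad\|G(u)\|=\|F(\xi(u))\|\le r,\quad\|u-\hat u\|\le\|\xi(u)-\xi(\hat u)\|\le2\|u-\hat u\|. \tag{3.2}$$

*Moreover, every $y=x+Vu+w\in Q$ satisfies*

$$\|y-\xi(u)\|\le16\|PF(y)\|,\qquad\|U^*F(y)-G(u)\|\le\|PF(y)\|. \tag{3.3}$$

*Proof.* With $d=Vu+w$, the map keeps $u$ and replaces $w$ by

$$T(d)=-S\big(F(x+d)-Jd\big).$$

Since $\|d\|\le\sqrt2r$, we have $\|T(d)\|\le8(r/32+\kappa r^2)=r/2$ and $\|T'(d)\|\le8\sqrt2\kappa r<1/2$. So there is a unique fixed point $w(u)$. It is holomorphic, being a uniform limit of holomorphic iterates. The bound on $T'$ shows that it is $1$-Lipschitz, which gives the last part of (3.2).

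At the fixed point $SF=0$, and thus $PF=JSF=0$. By (2.4),

$$\|F(\xi(u))\|=\|G(u)\|\le r/32+r/8+\kappa r^2\le r.$$

Lemma 2.1 now gives $\|\xi(u)\|<1$.

The contraction property gives $\|y-\xi(u)\|\le2\|SF(y)\|\le16\|PF(y)\|$. Finally, since $U^*J|_W=0$, the map $U^*F$ is Lipschitz on each slice with constant $\sqrt2\kappa r\le1/16$. This proves (3.3). □

Taking $y=x$ in (3.3), we have

$$\|\xi(0)-x\|\le16\|F(x)\|,\qquad\|G(0)\|\le2\|F(x)\|. \tag{3.4}$$

Consider a sequence $(F_j,x_j)$ with $F_j\in\mathcal H(\kappa)$, $\|x_j\|<1$ and $\|F_j(x_j)\|\to0$. The dimension may vary with $j$. Call the sequence *convergent* if its reduced maps $G_j$ have a common dimension $\nu$ and converge locally uniformly on $\|u\|<r$. By Lemma 3.1, (3.2) and Montel's theorem, there is always a convergent subsequence. By (3.4), its limit $G$ vanishes at $0$.

**Lemma 3.3.** *The limit $G$ of a convergent sequence has an isolated zero at $0$.*

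*Proof.* Call a convergent sequence *bad* if the conclusion fails. From a bad sequence $(F_j,x_j)$ we shall construct another, with base points $\tilde x_j$, such that

$$\liminf\|\tilde x_j\|^2\ge\liminf\|x_j\|^2+r^2/8. \tag{3.5}$$

All base points lie in the unit ball, so finitely many repetitions give a contradiction.

The holomorphic functions $\lambda_j(u)=\langle\xi_j(u)-x_j,x_j\rangle$ are uniformly bounded. Passing to a subsequence, let $\lambda_j\to\lambda$ locally uniformly. Then $\lambda(0)=0$ by (3.4). Let $Z$ be the compact set of nonisolated zeros of $G$ with $\|u\|\le r/2$, and let $u_*$ maximize

$$\psi(u)=2\,\mathrm{Re}\,\lambda(u)+\tfrac12\|u\|^2$$

on $Z$. Since $0\in Z$, we have $\psi(u_*)\ge0$.

By (A2) there is a nonconstant holomorphic disc $\delta$ in $G^{-1}(0)$ with $\delta(0)=u_*$. After rescaling its parameter, we may assume $\|\delta(s)-u_*\|\le r/4$. All points of this disc are nonisolated zeros. The means of $\psi\circ\delta$ over circles about $0$ strictly exceed $\psi(u_*)$. Maximality therefore forces $\|u_*\|=r/2$.

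Put $\Gamma_j=\xi_j\circ\delta$ and $\tilde x_j=\Gamma_j(0)$. Then $\|\tilde x_j\|<1$ and

$$\|\tilde x_j\|^2-\|x_j\|^2\ge2\,\mathrm{Re}\,\lambda_j(u_*)+\|u_*\|^2\longrightarrow\psi(u_*)+r^2/8,$$

which gives (3.5). By (3.2),

$$\sup_s\|F_j(\Gamma_j(s))\|\to0,\qquad\|\delta(s)-u_*\|\le\|\Gamma_j(s)-\tilde x_j\|\le r/2. \tag{3.6}$$

It remains to extract a bad subsequence. Apply Lemma 3.2 at $\tilde x_j$, and mark the resulting objects with a tilde. Put

$$\tilde\delta_j(s)=\tilde V_j^*(\Gamma_j(s)-\tilde x_j).$$

Along a subsequence, $(F_j,\tilde x_j)$ is convergent with limit $\tilde G$, and $\tilde\delta_j\to\tilde\delta$ locally uniformly. By (3.6), the point $\Gamma_j(s)$ lies in $\tilde Q_j$. So (3.3) gives

$$\tilde G_j(\tilde\delta_j(s))\to0,\qquad\|\Gamma_j(s)-\tilde\xi_j(\tilde\delta_j(s))\|\to0.$$

The first relation shows that $\tilde G\circ\tilde\delta=0$. The second, together with (3.2) and (3.6), shows that $\|\delta(s)-u_*\|\le2\|\tilde\delta(s)\|$. As $\tilde\delta(0)=0$, the disc $\tilde\delta$ is nonconstant. Hence $0$ is a nonisolated zero of $\tilde G$. □

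**Theorem 3.1.** *For every $\kappa\ge1$ there are $\gamma,\tau\in(0,1)$ such that, for all $F\in\mathcal H(\kappa)$,*

$$dist(x,X^*)\le\|F(x)\|^\gamma\quad\text{whenever }\|x\|<1\text{ and }\|F(x)\|\le\tau.$$

*Under Assumption 2.1, $dist(x,X^*)\le2\tau^{-\gamma}\|F(x)\|^\gamma$ on the whole unit ball.*

*Proof.* If the first assertion fails, there is a sequence $(F_j,x_j)$ with $F_j\in\mathcal H(\kappa)$, $\|x_j\|<1$ and

$$0<f_j:=\|F_j(x_j)\|\le1/j,\qquad dist(x_j,X_j^*)>f_j^{1/j}. \tag{3.7}$$

Pass to a convergent subsequence. If $\nu=0$, then $\xi_j(0)$ is a root within $16f_j$ of $x_j$, contradicting (3.7) for large $j$.

Let $\nu\ge1$. By Lemma 3.3, choose $\rho\in(0,r)$ and $\eta>0$ such that $0$ is the only zero of $G$ in $\|u\|\le\rho$, and $\|G\|\ge3\eta$ on $\|u\|=\rho$. Let $\mu$ be the multiplicity of this zero. For large $j$ we have $\|G_j-G\|<\eta$ on the closed ball. By (A4), for $\|y\|<2\eta$ the map $G_j-y$ has $\mu$ zeros $u_1(y),\dots,u_\mu(y)$ there.

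Choose a linear form $\ell$ of norm one with

$$|\ell(u_i(0))|\ge c\|u_i(0)\|,\qquad i=1,\dots,\mu.$$

Here $c>0$ can be taken to depend only on $\nu$ and $\mu$: for small $c$, a uniformly random $\ell$ violates each inequality with probability less than $1/\mu$.

The function $\pi(y)=\prod_i\ell(u_i(y))$ is holomorphic and bounded by $1$ on $\|y\|<2\eta$. It vanishes at $y=G_j(0)$, because $0$ is then one of the zeros. The Schwarz lemma on the ball of radius $\eta$ about $G_j(0)$ gives

$$c^\mu\min_i\|u_i(0)\|^\mu\le|\pi(0)|\le\|G_j(0)\|/\eta\le2f_j/\eta.$$

Each $\xi_j(u_i(0))$ belongs to $X_j^*$. By (3.2) and (3.4),

$$dist(x_j,X_j^*)\le16f_j+\frac2c\Big(\frac{2f_j}\eta\Big)^{1/\mu}.$$

Since $c,\eta,\mu$ do not depend on $j$, this contradicts (3.7).

For the last assertion, $X^*$ is nonempty by Theorem 2.1. So $dist(x,X^*)\le2$, which covers the case $\|F(x)\|>\tau$. □

## 4 Superlinear convergence

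By Theorem 3.1, a trust region of radius $\|F(x)\|^{1/q}$ contains a root if $q$ is large and the residual is small. This is a radius of the form used in [21], but its exponent must now be found by the algorithm. By Lemma 3.1, a higher order model is needed in only boundedly many directions.

Given $x$ and an integer $q\ge2$, put

$$f=\|F(x)\|,\qquad\Delta=f^{1/q},\qquad D=4q,$$

and form $U,V,S$ from $F'(x)$ as in Section 3. For $u\in\mathbb C^\nu$ define

$$y_0=x+Vu,\qquad y_{i+1}=y_i-SF(y_i),\qquad y(u)=y_D. \tag{4.1}$$

Let $M$ be the polynomial map of degree less than $D$ in each variable that interpolates $U^*F(y(u))$ at the $D^\nu$ points with $u_1^D=\dots=u_\nu^D=\Delta^D$. Let $u_+$ be a feasible point of

$$\begin{array}{ll}\min&\|M(u)\|\\ \text{s.t.}&\|u\|\le\Delta\end{array} \tag{4.2}$$

whose value is within $f^3$ of the global minimum. Set $x_+=y(u_+)$. The attempt is abandoned if a point in (4.1) leaves the ball of radius $2$. It is *successful* if it is completed and

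$$\|x_+\|<1,\qquad\|x_+-x\|\le2\Delta,\qquad\|F(x_+)\|\le f^2. \tag{4.3}$$

**Algorithm 4.1.**

Step 0. Set $x_0=0$, $k=0$, $p=0$, $q=2$.

Step 1. If $F(x_k)=0$, stop. If $\|F(x_k)\|>2^{-q^2}$, perform one iteration of Algorithm 2.1, updating $p$ and $k$, and repeat Step 1.

Step 2. Attempt to compute $x_+$ from $x=x_k$. If the attempt is successful, set $x_{k+1}=x_+$ and $k:=k+1$. Otherwise set $q:=q+1$. Go to Step 1.

**Lemma 4.1.** *There is an integer $q_*=q_*(\kappa)\ge2$ such that the attempt is successful whenever $F\in\mathcal H(\kappa)$, $\|x\|<1$, $q\ge q_*$ and $0<f\le2^{-q^2}$.*

*Proof.* The constants $C_i$, and the meaning of "large $q$", depend only on $\kappa$. We have $\nu<N(\kappa)$, $\Delta\le2^{-q}$ and $f\le\Delta^2$. For large $q$, Lemma 3.2 applies and the polydisc $\Pi=\{u:\max_i|u_i|\le\Delta\}$ lies in $\|u\|\le r/2$.

Let $u\in\Pi$. Since $PJV=0$, (2.4) gives $\|PF(y_0)\|\le C_1\Delta^2$. By the contraction property, for large $q$,

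$$\|y_i-y_0\|\le16C_1\Delta^2\le\Delta. \tag{4.4}$$

Let $\bar J_i$ be the mean of $F'$ on $[y_i,y_{i+1}]$. From $J(y_{i+1}-y_i)=-PF(y_i)$ we get

$$PF(y_{i+1})=P(\bar J_i-J)(y_{i+1}-y_i).$$

Hence $\|PF(y_{i+1})\|\le8\kappa(\sqrt\nu+1)\Delta\|PF(y_i)\|$. With (3.3), this yields

$$\|U^*F(y(u))-G(u)\|\le\|PF(y(u))\|\le(C_2\Delta)^D. \tag{4.5}$$

Let $G_D$ be the Taylor polynomial of $G$ at $0$ of total degree less than $D$. By (3.2) and Cauchy's estimates, on $\Pi$,

$$\|G(u)-G_D(u)\|\le2r(\|u\|/r)^D\le(C_3\Delta)^D.$$

Interpolation reproduces $G_D$. Each Lagrange basis polynomial is a product of factors $D^{-1}\sum_{l<D}(u_i/\zeta)^l$ with $|\zeta|=\Delta$, and so is bounded by $1$ on $\Pi$. Consequently, on $\Pi$,

$$\|M-G\|\le(D^\nu+1)\big[(C_2\Delta)^D+(C_3\Delta)^D\big]\le(C_4\Delta)^D, \tag{4.6}$$

where we used $D^\nu\le2^{\nu D}$ and took $C_4\ge C_2$. For large $q$,

$$(C_4\Delta)^D=f^3(C_4^4\Delta)^q\le f^3.$$

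For large $q$ we also have $f\le\tau$, $1/q\le\gamma$ and $\Delta\le r$. Theorem 3.1 provides a root $x+V\hat u+\hat w\in Q$ with $\|\hat u\|\le\Delta$. By (3.3), $G(\hat u)=0$. Thus (4.6) gives $\|M(u_+)\|\le2f^3$ and $\|G(u_+)\|\le3f^3$. By (4.5),

$$\|F(x_+)\|\le\|G(u_+)\|+2\|PF(x_+)\|\le5f^3\le f^2.$$

Finally, (4.4) gives $\|x_+-x\|\le2\Delta$, and Lemma 2.1 gives $\|x_+\|<1$. □

**Theorem 4.1.** *For every $\kappa\ge1$ there are integers $k_*$, $q_*$ and $K$ with the following property. Under Assumption 2.1, in any dimension, Algorithm 4.1 stops at or converges to some $x^*\in X^*$. At every nonterminal iteration $k\ge k_*$,*

$$\|F(x_{k+1})\|\le\|F(x_k)\|^2,\qquad\|x_k-x^*\|\le4\|F(x_k)\|^{1/q_*}.$$

*Each iteration uses one Jacobian and at most $K$ function values. For $0<\epsilon\le1/2$, a point with $\|F\|\le\epsilon$ is reached within $k_*+\lceil\log_2\log_2(1/\epsilon)\rceil$ iterations.*

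*Proof.* By Lemma 4.1, $q$ never exceeds $q_*$. A successful attempt has $f\le1/16$, so

$$\Psi(x_+)-\Psi(x)\le2\ln f+1\le-4.$$

This is stronger than (2.7). Therefore Lemma 2.2 and (2.6) remain valid for Algorithm 4.1.

Take $k_*=\lceil47^2\kappa^24^{q_*^2}\rceil$. For $k\ge k_*$, (2.6) gives $\|F(x_k)\|\le2^{-q_*^2}$. So $x_{k+1}$ is produced by Step 2 and satisfies (4.3). The numbers $t_k=\|F(x_k)\|^{1/q_*}$ then satisfy

$$t_k\le1/4,\qquad t_{k+1}\le t_k^2,\qquad\|x_{k+1}-x_k\|\le2t_k.$$

Summation gives convergence to a root and $\|x_k-x^*\|\le4t_k$. The iteration bound follows from $\|F(x_k)\|\le2^{-2^{k-k_*}}$.

An iteration contains at most $q_*$ attempts and at most $\lceil\log_2\kappa\rceil+1$ trials of (2.2). All of them use only the Jacobian $F'(x_k)$. An attempt needs at most $(D^\nu+1)(D+1)$ function values, where $D\le4q_*$ and $\nu<N(\kappa)$. This gives $K$. □

*Remark.* Problem (4.2) is nonconvex, but its dimension and degree are bounded in terms of $\kappa$, and solving it needs no further values of $F$. The algorithm uses none of $\kappa,\gamma,\tau,q_*$. Theorem 3.1 rests on compactness, so we have no explicit bound for $k_*$ or $K$. Algorithm 4.1 establishes a complexity bound, and we make no claim about its practical efficiency.

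## 5 Worst-case examples

We first show that (2.6) has the right order. The proof uses a resisting oracle in the manner of Nemirovsky and Yudin [16].

**Theorem 5.1.** *Let $k\ge1$, $n=2(k+1)$ and $\kappa=3\sqrt n$. Suppose that a deterministic method evaluates $F$ and $F'$ at $k$ points of $\mathbb C^n$ and then returns a point $z$. There is a quadratic map $F\in\mathcal H(\kappa)$ with $\|F(0)\|=1/2$ for which*

$$\|F(z)\|\ge\frac1{2\sqrt2}=\frac\kappa{12\sqrt{k+1}}.$$

*Proof.* For an orthonormal basis $a_1,\dots,a_n$, let $F$ have components

$$F_j(x)=\frac{3\sqrt n}2\Big(\langle x,a_j\rangle^2-\frac1{3n}\Big).$$

Its Jacobian is $3\sqrt n$-Lipschitz, and $\|F(0)\|=1/2$. On the unit sphere $\sum_j|\langle x,a_j\rangle|^4\ge1/n$, so $\|F(x)\|\ge3/2-1/2=1$. Thus $F\in\mathcal H(\kappa)$.

We choose the basis while the method runs. When the $i$-th point is queried, choose $a_i$ so that this point lies in the span of $a_1,\dots,a_i$. For $j>i$, the component $F_j$ has value $-1/(2\sqrt n)$ and zero derivative there. So the answer does not depend on later choices.

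Choose $a_{k+1}$ in the same way for $z$, and complete the basis. The last $n/2$ components of $F(z)$ equal $-1/(2\sqrt n)$, which gives the bound. □

Together, Theorems 2.1 and 5.1 show that halving the initial residual costs $\Theta(\kappa^2)$ evaluations in the deterministic worst case, as $\kappa\to\infty$. There is no conflict with Theorem 4.1, because $\kappa$ grows with $k$ in Theorem 5.1.

**Example 5.1.** The exponent in Theorem 3.1 must decrease at least exponentially in $\kappa$. Let

$$H(x)=(x_1^2-x_2,\ \dots,\ x_{n-1}^2-x_n,\ x_n^2).$$

If $\|x\|=2\sqrt n$, a largest coordinate has modulus $t\ge2$, and so $\|H(x)\|\ge t^2-t\ge2$. Hence $x\mapsto H(2\sqrt n\,x)/2$ lies in $\mathcal H(4n)$. The only root is $0$, and $\|H(x)\|=|s|^{2^n}$ on the curve $x_i=s^{2^{i-1}}$. Therefore $\gamma\le2^{-n}$ when $\kappa=4n$.

**Example 5.2.** The number of roots is not bounded in terms of $\kappa$, so Theorem 3.1 does not follow by counting them. Let $H_j(x)=x_j(1-x_j)$. Then $\|H(x)\|\ge\frac12dist(x,\{0,1\}^n)$, which is at least $0.1$ when $\|x\|=1.2$. So $x\mapsto10H(1.2x)$ lies in $\mathcal H(29)$ and has $n+1$ roots in the unit ball.

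**Example 5.3.** The system must be both complex and square. The real function $(1+x^2)/2$ and the holomorphic map $x\mapsto(1/2,x)$ into $\mathbb C^{n+1}$ satisfy the inequalities of Assumption 2.1 and have no root. The real map $x\mapsto(\|x\|^2,0,\dots,0)$ satisfies them with $\kappa=2$ and has corank $n$ at its root. So Lemma 3.1 also fails over the reals.

## 6 Conclusion

For square holomorphic systems, the level set condition (1.2) does the work usually assigned to nondegeneracy and to an assumed error bound. It gives convergence to a root at an explicit global rate, optimal in the sense of Theorem 5.1. It also gives a Hölder error bound and, with a higher order step, quadratic convergence after a number of iterations that depends only on $\kappa$.

Two quantitative questions remain open. One is to bound $\gamma$ and $k_*$ explicitly, since Example 5.1 gives only an obstruction. The other is whether randomization can reduce the cost $\Theta(\kappa^2)$ of halving the residual.

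## References

1. Aizenberg LA, Yuzhakov AP (1983) Integral Representations and Residues in Multidimensional Complex Analysis. American Mathematical Society, Providence
2. Brauer R (1945) A note on systems of homogeneous algebraic equations. Bull. Amer. Math. Soc. 51:749–755
3. Bürgisser P, Cucker F, Lairez P (2020) Rigid continuation paths II. Structured polynomial systems. arXiv:2010.10997
4. Chirka EM (1989) Complex Analytic Sets. Kluwer, Dordrecht
5. Gaveau B (1977) Méthodes de contrôle optimal en analyse complexe I. J. Funct. Anal. 25:391–411
6. Gebken B, Ulbrich M (2026) Superlinear convergence in nonsmooth optimization via higher-order cutting-plane models. arXiv:2603.23236
7. Giusti M, Yakoubsohn J-C (2018) Approximation numérique de racines isolées multiples de systèmes analytiques. arXiv:1809.05446
8. Hirsch MW, Smale S (1979) On algorithms for solving f(x) = 0. Comm. Pure Appl. Math. 32:281–312
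9. Ji S, Kollár J, Shiffman B (1992) A global Łojasiewicz inequality for algebraic varieties. Trans. Amer. Math. Soc. 329:813–818
10. Karapetyants M, Kolmogorov V, Zapata J (2026) A superlinear arclength endgame for corank-one singular polynomial systems. arXiv:2607.06329
11. Kneser M (1981) Ergänzung zu einer Arbeit von Hellmuth Kneser über den Fundamentalsatz der Algebra. Math. Z. 177:285–287
12. Lairez P (2017) A deterministic algorithm to compute approximate roots of polynomial systems in polynomial average time. Found. Comput. Math. 17:1265–1292
13. Lee C, Wright SJ (2026) Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions. arXiv:2602.10470
14. Leykin A, Verschelde J, Zhao A (2006) Newton's method with deflation for isolated singularities of polynomial systems. Theoret. Comput. Sci. 359:111–122
15. Montanari A, Subag E (2024) On Smale's 17th problem over the reals. arXiv:2405.01735
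16. Nemirovsky AS, Yudin DB (1983) Problem Complexity and Method Efficiency in Optimization. Wiley, New York
17. Nesterov Y (2007) Modified Gauss–Newton scheme with worst case guarantees for global performance. Optim. Methods Softw. 22:469–483
18. Schnabel RB, Frank PD (1984) Tensor methods for nonlinear equations. SIAM J. Numer. Anal. 21:815–843
19. Solodov MV, Svaiter BF (1999) A globally convergent inexact Newton method for systems of monotone equations. In: Fukushima M, Qi L (eds) Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods. Kluwer, Dordrecht, pp. 355–369
20. Yamashita N, Fukushima M (2001) On the rate of convergence of the Levenberg-Marquardt method. Computing Suppl. 15:239–249
21. Zhang J-L, Wang Y (2003) A new trust region method for nonlinear equations. Math. Meth. Oper. Res. 58:283–298

*Correction to the proof of Lemma 2.2.* The bound on $|\varphi|$ for $|s|\le1/4$ should read $1/(160\Delta)$ in place of $1/(320\Delta)$. The displayed Schwarz estimate already uses the correct value: $|\varphi(\Delta)|\le(4\Delta)^4/(160\Delta)=1.6\Delta^3\le0.16\Delta^2$. No statement is affected.
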